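\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\tr}{tr}

\title{Which changes can score-based monitoring detect\\ in compositional time series?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Beta autoregression can be monitored by accumulating the score at a parameter fitted to historical data. The power is known to tend to one if this score has a nonzero mean after the change. We ask which changes have that property. Every change in which the precision does not increase is detected, whatever happens to the regression coefficients, while any increase in precision can be part of a change with mean score exactly zero. If the log-precision moves by $s$ and the conditional log-odds move by at most $\Delta$, such an invisible change exists if and only if $\min(s,\Delta)(e^\Delta-1-\Delta)>\Delta^2$. For Dirichlet autoregressions with $K$ parts, detection is guaranteed if and only if $s\le -r_K$, where $r_Ke^{r_K}=(K-2)/e$. With three or more parts, a change in the mean alone can therefore be invisible. The same threshold determines where the likelihood of a correctly specified Beta or Dirichlet regression can have false local maxima. A small modification of the test statistic detects every change and has the same null limit.
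\end{abstract}

\section{Introduction}
\label{sec:intro}
Proportions such as test positivity rates and market shares are often monitored in real time. Liu and Andrews \cite{LA} describe such a series by a Beta distribution with constant precision $\tau$, whose mean depends on the last observation and on exogenous variables through a logit link. They fit the model to a historical sample, add up the scores of the new observations at the fitted parameter, and signal when the sum is large. Their power theorem assumes that the score has a nonzero mean after the change \cite[Assumption 5(c)]{LA}.

The full score has one coordinate for each parameter, so one might expect the assumption to hold for every change within the model. It does for Gaussian linear and logistic regression. We show that for Beta models the answer depends on the direction in which the precision moves, and we find the exact boundary. As one consequence, every change that alters the conditional odds by a factor of at most $3.51$ is detected, and this is false with $3.52$ in place of $3.51$. We also treat compositions with any number of parts.

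Section \ref{sec:lit} discusses earlier work. In Section \ref{sec:model} we define the model and the monitoring procedure and compute the mean score after a change. Section \ref{sec:main} gives two digamma inequalities and the sharp detection thresholds that follow from them. In Section \ref{sec:power} we turn these into statements on power and modify the statistic so that no change is missed. Section \ref{sec:example} gives a numerical example with one exogenous variable. The longer proofs are collected in the Appendix.

\section{Literature Review}
\label{sec:lit}
Beta regression with a mean and a precision parameter was proposed in \cite{FC}. Dynamic versions include the $\beta$ARMA model \cite{RC}, the Dirichlet ARMA model \cite{ZC} and the generalized Beta AR model \cite{LA}. In the last of these, past observations enter through a bounded transformation. It is extended to higher orders and monitored nonparametrically in \cite{LA2}.

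Monitoring after a stable historical period goes back to \cite{CSW}. A general theory based on estimating functions is developed in \cite{KT} and extended to other detectors in \cite{KW}. Together with \cite{LA}, these are the closest works to ours. They obtain asymptotic power one for alternatives under which the monitoring function has a nonzero mean, a condition that has to be checked model by model. Procedures that re-estimate the parameter, such as \cite{BK}, work differently and require repeated likelihood maximization.

For the score, the condition says that the old parameter is not a critical point of the new expected log-likelihood. This is automatic under strict concavity, which is the usual route to uniqueness in regression models; see \cite{SHR} for a recent treatment of categorical responses. The Beta log-likelihood is concave in the two shape parameters, but not in the regression parameters. Consistency results for the maximum likelihood estimator \cite{RM,LA} do not exclude further critical points. If only the precision changes, or if only the coefficients of a Beta model change, a monotonicity argument settles the matter. We know of no earlier result for joint changes, or for changes in the coefficients of a Dirichlet model.

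Two general ideas are borrowed. We show that a mean score is nonzero by showing that it points toward the true parameter, as in stochastic approximation. For the converse we use convexity in the law of the covariates and a separating hyperplane, as in optimal design \cite{El}. What is new here is the pair of inequalities in Section \ref{sec:main} and the proof that they give the exact thresholds.

\section{Generalized Beta and Dirichlet AR Models}
\label{sec:model}
\subsection{Model definition}
Let $K\ge2$, let $\mathcal S$ be the closed simplex in $\R^K$ with vertices $e_1,\dots,e_K$, and let $\one=\sum_i e_i$. Put $\HH=\{\eta\in\R^K:\one\cdot\eta=0\}$ and $\sigma(\eta)_i=e^{\eta_i}/\sum_je^{\eta_j}$. The $x$-link $\A:\mathcal S\to\R^{K-1}$ is a continuous function whose values at the $K$ vertices are affinely independent. Given the path of the exogenous variables $W_t\in\R^l$, the observations form a Markov chain with
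\begin{equation}
\label{eq:model}
X_t\mid\mathcal C_t\sim\mathrm{Dirichlet}(\tau\mu_t),\qquad \mu_t=\sigma(BZ_t),\qquad Z_t=(1,\A(X_{t-1}),W_t)\in\R^{K+l}.
\end{equation}
Here $\mathcal C_t$ is generated by $W_t$ and the past, and $B$ is a matrix with columns in $\HH$. We denote its last $l$ columns by $\Phi$. The parameter is $\theta=(\log\tau,B)$, an element of the Euclidean space $\Theta=\R\times\HH^{K+l}$.

When $K=2$ we identify $X_t$ and $\mu_t$ with their first coordinates, and we let $\beta^T$ be the first row of $B$ minus the second. Then \eqref{eq:model} is the generalized Beta AR(1) model of \cite{LA}:
\[
X_t\mid\mathcal C_t\sim\mathrm{Beta}(\tau\mu_t,\tau(1-\mu_t)),\qquad
\logit\mu_t=\beta^TZ_t=\varphi_0+\varphi_1\A(X_{t-1})+\phi^TW_t .
\]
The condition on $\A$ becomes $\A(0)\ne\A(1)$. It holds for the identity and for the truncated logit and complementary log-log links.

\begin{assumption}
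\label{ass:W}
$\{W_t\}$ is a stationary Markov chain on a compact cube in $\R^l$, with a continuous and strictly positive transition density.
\end{assumption}

We call such a chain \emph{admissible}. It satisfies the conditions of \cite{LA}. For bounded covariates the shape parameters in \eqref{eq:model} stay in a compact subset of $(0,\infty)^K$, so the Dirichlet densities have a common minorant of the form $\epsilon\prod_ix_i^{\bar a}$. Under Assumption \ref{ass:W} the chain $Y_t=(X_t,W_t)$ therefore satisfies Doeblin's condition and is uniformly ergodic. The pair $(X_{t-1},W_t)$ has full support, so $\E Z_tZ_t^T$ is positive definite.

\subsection{Monitoring procedure}
Let $f_\theta(X_t\mid\mathcal C_t)$ be the conditional density and $G_t(\theta)=\nabla_\theta\log f_\theta(X_t\mid\mathcal C_t)$ the score. Fix $0<\nu<N$. The series is stationary with parameter $\theta_0$ up to time $m+\lfloor\nu m\rfloor$, and it follows \eqref{eq:model} with parameter $\theta_1$ afterwards. The law of $\{W_t\}$ does not change.

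\begin{assumption}
\label{ass:est}
The estimator $\hat\theta$ is computed from the first $m$ observations and satisfies
\[
\sqrt m(\hat\theta-\theta_0)=I^{-1}m^{-1/2}\sum_{t=1}^mG_t(\theta_0)+o_P(1),\qquad I=-\E_{\theta_0}\nabla G_t(\theta_0).
\]
\end{assumption}

This is the usual expansion of the partial maximum likelihood estimator; see \cite[Theorem 3.3]{LA} and its proof. Let $\rho(u)=u^{-\gamma}(1+u)^{\gamma-1}$ with $0\le\gamma<1/2$, and let $\hat A$ converge in probability to a positive definite matrix $A$. A change is declared if
\begin{equation}
\label{eq:stat}
\mathcal M_m=\max_{1\le k\le Nm}\frac{\rho^2(k/m)}{m}\langle S_{m,k},\hat AS_{m,k}\rangle,\qquad S_{m,k}=\sum_{t=m+1}^{m+k}G_t(\hat\theta),
\end{equation}
reaches a threshold $c>0$. Using the coordinates $(\tau,\beta)$, as in \cite{LA}, only alters $\hat A$.

\subsection{Closed-form expression of the drift}
Let $pl(\theta)=\E_{\theta_1}\log f_\theta(X_t\mid\mathcal C_t)$, where the expectation refers to the stationary law after the change. Define
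\[
D=\nabla pl(\theta_0)=\E_{\theta_1}G_t(\theta_0),\qquad J=\nabla^2pl(\theta_0).
\]
We call $D$ the \emph{drift}. A change is \emph{invisible} if $\theta_1\ne\theta_0$ and $D=0$. Theorem \ref{thm:power} will justify the name.

At a value $z$ of the regressor, write
\[
\tau=\tau_0,\quad \tau'=\tau_1=\tau e^s,\quad \eta=B_0z,\quad \delta=(B_1-B_0)z,\quad p=\sigma(\eta),\quad p'=\sigma(\eta+\delta),
\]
and put $a_i=\tau p_i$ and $a_i'=\tau'p_i'$. With $\psi$ the digamma function, the change moves the conditional mean of $\log X_{t,i}$ by
\[
d_i=\psi(a_i')-\psi(\tau')-\psi(a_i)+\psi(\tau).
\]
The derivative of the log-density in the shape parameter $a_i$ is $\log X_{t,i}-\psi(a_i)+\psi(\tau)$. By the chain rule,
\begin{equation}
\label{eq:drift}
\E_{\theta_1}[G_t(\theta_0)\mid Z_t=z]=(T,Uz^T),\qquad T=\sum_ia_id_i,\qquad U_i=a_id_i-p_iT .
\end{equation}
In particular, $\langle\theta_1-\theta_0,D\rangle=\E_{\theta_1}Q$, where
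\begin{equation}
\label{eq:Q}
Q=sT+\delta\cdot U=\sum_ia_iy_id_i,\qquad y_i=s+\delta_i-p\cdot\delta .
\end{equation}

\section{Detectable and invisible changes}
\label{sec:main}
\subsection{Changes of arbitrary size}
Let $r_K\ge0$ solve $r_Ke^{r_K}=(K-2)/e$. Thus $r_2=0$, and $r_K$ is the value of the Lambert function at $(K-2)/e$.

\begin{lemma}
\label{lem:A}
If $s\le-r_K$ and $(s,\delta)\ne(0,0)$, then $Q>0$ for all $\tau>0$ and all $\eta\in\HH$.
\end{lemma}

Section \ref{app:A} contains the proof. The lemma concerns only one linear functional of the drift. Our first main result shows that it nevertheless gives the exact threshold.

\begin{theorem}
\label{thm:A}
Let $\theta_1\ne\theta_0$ and $s=\log(\tau_1/\tau_0)$.
\begin{enumerate}
\item[(a)] If $s\le-r_K$, then $\langle\theta_1-\theta_0,D\rangle>0$ for every admissible chain.
\item[(b)] Suppose that $s>-r_K$ and that
\begin{equation}
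\label{eq:rank}
w\mapsto(\Phi_0w,\Phi_1w)\quad\text{maps $\R^l$ onto $\HH\times\HH$.}
\end{equation}
Then there is an admissible chain for which $D=0$ and $J$ is negative definite.
\end{enumerate}
\end{theorem}

Part (a) follows from Lemma \ref{lem:A}, because $Q=0$ when $(s,\delta)=(0,0)$, and $(s,\delta)\neq(0,0)$ with positive probability. Part (b) is proved in Section \ref{app:Ab}. It places no restriction on the intercepts or the autoregressive coefficients. Condition \eqref{eq:rank} holds for almost every pair of parameters when $l\ge2K-2$. In the Beta model it says that the old and new vectors $\phi$ are linearly independent.

\begin{table}[!h]
\centering
\begin{tabular}{l|lllll}
\hline
$K$ & 2 & 3 & 4 & 5 & 10\\ \hline
$e^{-r_K}$ & 1 & 0.757 & 0.629 & 0.547 & 0.353\\ \hline
\end{tabular}
\caption{The largest ratio $\tau_1/\tau_0$ that guarantees detection, rounded to three decimals.}
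\label{tab:r}
\end{table}

Table \ref{tab:r} shows that two-part compositions are exceptional. For $K\ge3$, part (b) includes changes that leave the precision fixed. Reading $\theta_1$ as the true parameter, we can also restate the theorem as a result on estimation.

\begin{corollary}
\label{cor:lik}
Every critical point $\theta_0\ne\theta_1$ of the expected log-likelihood $pl$ has $\tau_0<e^{r_K}\tau_1$. Conversely, every $\theta_0$ that satisfies this inequality and \eqref{eq:rank} is a strict local maximum of $pl$ for some admissible chain.
\end{corollary}

If the autoregressive coefficients are fixed at zero, $pl$ depends only on the marginal law of $W_t$. Hence the expected log-likelihood of an ordinary, correctly specified Beta regression with independent observations can be multimodal, and each false mode understates the precision.

\subsection{Changes of bounded size in the Beta model}
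Now let $K=2$. The change in the conditional log-odds is $\xi=\delta_1-\delta_2=(\beta_1-\beta_0)^Tz$, where $\beta_0$ and $\beta_1$ are the old and new coefficient vectors. We ask how large $\xi$ must be to hide a given increase in precision. Define the increasing function
\[
h(x)=\frac{e^x-1-x}{x^2}=\int_0^1(1-u)e^{ux}\,du,\qquad h(0)=\tfrac12 .
\]

\begin{lemma}
\label{lem:B}
Let $K=2$. If $s>0$ and $s\,h(|\xi|)\le1$, then $Q>0$ for all $\tau>0$ and all $\eta\in\HH$.
\end{lemma}

This is proved in Section \ref{app:B}.

\begin{theorem}
\label{thm:B}
Fix $s\in\R$ and $\Delta>0$. Consider the changes of a Beta AR(1) model with an admissible chain for which $\log(\tau_1/\tau_0)=s$ and $|(\beta_1-\beta_0)^TZ_t|\le\Delta$ almost surely.
\begin{enumerate}
\item[(a)] If $\min(s,\Delta)\,h(\Delta)\le1$, none of these changes is invisible.
\item[(b)] If $\min(s,\Delta)\,h(\Delta)>1$, some of them are invisible. Examples exist with $l=2$, with any given $\A$, $\varphi_0$ and $\varphi_1$, and with every sufficiently large $\tau_0$.
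\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
Theorem \ref{thm:A}(a) covers $s\le0$, and Lemma \ref{lem:B} covers $0<s\le\Delta$. Let $s>\Delta$ and pair the drift with $(\Delta,B_1-B_0)$. By \eqref{eq:drift}, the result is the expectation of
\[
\Delta T+\delta\cdot U=a_1(\Delta+p_2\xi)d_1+a_2(\Delta-p_1\xi)d_2 .
\]
The coefficients of $d_1$ and $d_2$ are positive. Also $\partial d_i/\partial s=a_i'\psi'(a_i')-\tau'\psi'(\tau')>0$, since $x\psi'(x)$ is strictly decreasing (Section \ref{app:A}). The expression therefore exceeds its value at $s=\Delta$, which is positive by Lemma \ref{lem:B}.
\end{proof}

Part (b) is proved in Section \ref{app:Bb}. The condition in (a) holds for all $s$ exactly when $\Delta\le\Delta_*$, where $\Delta_*\approx1.2564$ is the positive root of $e^\Delta=1+2\Delta$. This gives the odds factor $e^{\Delta_*}\approx3.513$ mentioned in the Introduction.

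\begin{remark}
Lemmas \ref{lem:A} and \ref{lem:B} hold at each value of $z$. Part (a) of both theorems is therefore valid for any bounded regressor with a nonsingular second moment matrix after the change. This includes autoregressions of higher order and a simultaneous change in the law of the covariates.
\end{remark}

\begin{remark}
The thresholds are exact over the class of admissible chains. The chains built in the proofs often bring the conditional mean close to the boundary of the simplex. For one fixed chain, or with fewer than $2K-2$ exogenous variables, our conditions for detection are sufficient, but we do not claim that they are necessary. In particular, we do not decide whether invisible changes exist when $l=0$.
\end{remark}

\section{Power analysis}
\label{sec:power}
\begin{theorem}
\label{thm:power}
Let Assumptions \ref{ass:W} and \ref{ass:est} hold and let $c>0$. If $D\ne0$, then $P(\mathcal M_m\ge c)\to1$ as $m\to\infty$. If $D=0$, then $\mathcal M_m$ converges in distribution to a finite limit and $\limsup_mP(\mathcal M_m\ge c)<1$.
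\end{theorem}

The first assertion follows from the argument of \cite{KT} and \cite[Theorem 5.1]{LA}. We prove both in Section \ref{app:power}. Thus Assumption 5(c) of \cite{LA} is redundant in the regions given by part (a) of Theorems \ref{thm:A} and \ref{thm:B}. Outside them it can fail, and then no choice of $A$, $\gamma$ or $c$ makes the test consistent.

Consistency can be restored with the power enhancement idea of \cite{FLY}. We apply it to the quasi-likelihood score for the mean \cite{PW,DZ}. Put
\[
\widetilde S_{m,k}=\sum_{t=m+1}^{m+k}\{X_t-\sigma(\hat BZ_t)\}Z_t^T,
\]
and define $\widetilde{\mathcal M}_m$ by adding $m^{-1/2}\|\widetilde S_{m,k}\|^2$ to the quadratic form in \eqref{eq:stat}.

\begin{proposition}
\label{prop:fix}
Let Assumptions \ref{ass:W} and \ref{ass:est} hold. If $\theta_1=\theta_0$, then $\widetilde{\mathcal M}_m-\mathcal M_m\to0$ in probability. If $\theta_1\ne\theta_0$, then $\widetilde{\mathcal M}_m\to\infty$ in probability.
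\end{proposition}

The proof is also in Section \ref{app:power}. The asymptotic thresholds of \cite{LA} remain valid for the modified statistic, and no further estimation is needed.

\section{Numerical example}
\label{sec:example}
This example is not used in the proofs. It illustrates that one exogenous variable can be enough. Take the Beta model with $\varphi_0=\varphi_1=0$, and let $(\tau,\phi)$ change from $(100,1)$ to $(10^4,1.5)$. Let the $W_t$ be independent with a common symmetric law on $\{0,\pm1,\pm8\}$.

As functions of $w$, $T$ is even and $U_1$ is odd. The intercept coordinate of $D$ vanishes by symmetry. The autoregressive coordinate then vanishes because $W_t$ and $X_{t-1}$ are independent. The remaining equations are $\E T=0$ and $\E[W_tU_1]=0$.

\begin{table}[!h]
\centering
\begin{tabular}{l|rrr}
\hline
$|w|$ & 0 & 1 & 8\\ \hline
$T$ & $0.4975$ & $-1.766$ & $0.334$\\
$wU_1$ & $0$ & $9.602$ & $-2.407$\\
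$P(|W_t|=|w|)$ & $0.149$ & $0.171$ & $0.681$\\ \hline
\end{tabular}
\caption{Rounded values from \eqref{eq:drift}, and the probabilities that make the drift zero.}
\label{tab:ex}
\end{table}

The origin lies inside the triangle formed by the three points $(T,wU_1)$ in Table \ref{tab:ex}, and the last row gives its barycentric coordinates. The precision grows a hundredfold and the slope grows by half, yet the drift is zero. Since the origin is an interior point, the atoms can be replaced by nearby symmetric laws with continuous positive densities on $[-9,9]$, after a small adjustment of the weights. Assumption \ref{ass:W} then holds.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:A}}
\label{app:A}
We use three classical facts about the trigamma function on $(0,\infty)$:
\begin{equation}
\label{eq:facts}
x\psi'(x)\text{ is strictly decreasing},\qquad x\psi'(1+x)\text{ and }x^2\psi'(x)\text{ are increasing}.
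\end{equation}
Indeed, the formula $\psi'(x)=\int_0^\infty te^{-xt}(1-e^{-t})^{-1}dt$ gives
\[
x\psi'(x)=\int_0^\infty e^{-u}\frac{u/x}{1-e^{-u/x}}\,du,\qquad
x\psi'(1+x)=\int_0^\infty e^{-u}\frac{u/x}{e^{u/x}-1}\,du,
\]
and $x^2\psi'(x)=1+x^2\psi'(1+x)$.

Let $\kappa=\log\sum_ip_ie^{\delta_i-p\cdot\delta}$, which is positive unless $\delta=0$. With $y_i$ as in \eqref{eq:Q},
\begin{equation}
\label{eq:ids}
a_i'=a_ie^{y_i-\kappa},\qquad\sum_ip_iy_i=s,\qquad\sum_ip_ie^{y_i}=e^{\kappa+s}.
\end{equation}
For $a>0$ and $t\ge0$ put
\[
\Lambda(a,t)=\psi(a)-\psi(ae^{-t}),\qquad \chi(a,t)=\psi(1+a)-\psi(1+ae^{-t}).
\]
The recurrence for $\psi$ gives
\begin{equation}
\label{eq:split}
\Lambda(a,t)=(e^t-1)/a+\chi(a,t).
\end{equation}
By \eqref{eq:facts}, $\Lambda$ is increasing and convex in $t$, and it is strictly decreasing in $a$ when $t>0$. The function $\chi$ is nonnegative and nondecreasing in both arguments.

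Write $r=-s\ge r_K$. Then
\begin{equation}
\label{eq:Qsum}
Q=\sum_ia_iy_i\{\psi(a_ie^{y_i-\kappa})-\psi(a_i)\}-\tau r\Lambda(\tau,r).
\end{equation}
If $\delta=0$, then $r>0$ and $Q=r\sum_ia_i\{\Lambda(a_i,r)-\Lambda(\tau,r)\}>0$.

Assume now that $\delta\ne0$. The $y_i$ are not all equal and have mean $-r$ under $p$, so some $y_j<-r\le0$. Put $F=\sum_ip_iy_i^+$, so that $\sum_ip_iy_i^-=r+F$. The terms in \eqref{eq:Qsum} with $y_i\le0$ add up to
\[
\tau\sum_ip_iy_i^-\Lambda(a_i,\kappa+y_i^-)>\tau\sum_ip_iy_i^-\Lambda(\tau,\kappa+y_i^-)\ge\tau(r+F)\Lambda(\tau,\kappa+r).
\]
The last step uses Jensen's inequality for the convex function $x\mapsto x\Lambda(\tau,\kappa+x)$ on $[0,\infty)$, followed by monotonicity in $t$. The terms with $y_i\ge\kappa$ are nonnegative. With $\mathcal B=\{i:0<y_i<\kappa\}$, we obtain
\[
Q>\tau(r+F)\Lambda(\tau,\kappa+r)-\sum_{i\in\mathcal B}a_iy_i\Lambda(a_i,\kappa-y_i)-\tau r\Lambda(\tau,r).
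\]
Insert \eqref{eq:split}. Every value of $\chi$ that occurs is at most $\chi(\tau,\kappa+r)$, and $\sum_{\mathcal B}a_iy_i\le\tau F$. The $\chi$ terms thus have a nonnegative total. Since $e^{\kappa-y}-1\le e^{-y}(e^\kappa-1)$ for $y\ge0$, it follows that
\begin{equation}
\label{eq:key}
Q>F(e^{\kappa+r}-1)+(e^\kappa-1)\Big\{re^r-\sum_{i\in\mathcal B}y_ie^{-y_i}\Big\}.
\end{equation}
We have $ye^{-y}\le1/e$ and $re^r\ge(K-2)/e$. Hence $Q>0$ if $|\mathcal B|\le K-2$.

Otherwise $\mathcal B$ contains every index except $j$. Let $P=1-p_j$ and $y_*=\min_{\mathcal B}y_i$. By \eqref{eq:ids},
\[
e^\kappa=\sum_ip_ie^{y_i+r}\le1-P+Pe^{\kappa+r}.
\]
Therefore $F(e^{\kappa+r}-1)\ge y_*P(e^{\kappa+r}-1)\ge y_*(e^\kappa-1)$. The first term in \eqref{eq:key} thus absorbs the summand belonging to $y_*$. Only $K-2$ summands remain, and again $Q>0$. \qed

\subsection{Proof of Lemma \ref{lem:B}}
\label{app:B}
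By exchanging the two parts we may assume $\xi\ge0$. In this proof $p$ and $q$ denote $p_1$ and $p_2$. Then $y_1=s+q\xi$ and $y_2=s-p\xi$. Put
\[
L=\log(q+pe^\xi)=p\xi+\kappa\in[p\xi,\xi],\qquad\alpha_i=y_i-\kappa,
\]
so that $\alpha_1=s+\xi-L>0$ and $\alpha_2=s-L$.

By \eqref{eq:facts}, $u\mapsto\psi(e^u)$ is increasing and strictly concave. Let $\bar w$ be its slope between $\log\tau$ and $\log\tau'$. Let $w_i$ be its slope between $\log a_i$ and $\log a_i'$, or its derivative if these points coincide. Since $a_i<\tau$ and $a_i'<\tau'$, we have $w_i>\bar w>0$. Moreover,
\[
d_i=w_i\alpha_i-\bar ws,\qquad Q/\tau=py_1\alpha_1w_1+qy_2\alpha_2w_2-s^2\bar w .
\]

\emph{Case 1: $y_2\alpha_2\ge0$.} Replacing each $w_i$ by $\bar w$ gives
\[
Q/(\tau\bar w)>py_1\alpha_1+qy_2\alpha_2-s^2=pq\xi^2-s\kappa .
\]
We bound $\kappa$ as in the proof of Bennett's inequality. Let $V$ equal $q\xi$ with probability $p$ and $-p\xi$ with probability $q$. Then
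\[
\kappa=\log\E e^V\le\E[V^2h(V)]\le pq\xi^2h(\xi).
\]
Since $sh(\xi)\le1$, we get $Q>0$.

\emph{Case 2: $y_2\alpha_2<0$.} Here $\alpha_2<0<y_2$, that is, $p\xi<s<L\le\xi$. For the first part we have $d_1>\bar w(\xi-L)$. For the second part, \eqref{eq:facts} shows that $\psi(x)$ is a convex function of $-1/x$. Comparing its slopes, and using $a_2'<a_2$, we find
\[
\psi(a_2)-\psi(a_2')\le\{\psi(\tau')-\psi(\tau)\}\frac{1/a_2'-1/a_2}{1/\tau-1/\tau'}=\bar ws\,\frac{e^L-e^s}{q(e^s-1)} .
\]
With $\Omega=s(e^\xi-1)/(e^s-1)$, this yields
\[
-qd_2\le\bar ws\Big(\frac{e^L-e^s}{e^s-1}+1\Big)=\bar wp\Omega .
\]
Since $y_2>0$ and $y_1=\xi+y_2>\xi$,
\[
\frac{Q}{\tau\bar wp}>\xi(\xi-L)-(s-p\xi)\Omega=(\xi^2-s\Omega)+\xi(p\Omega-L).
\]
We have $p\Omega=s(e^L-1)/(e^s-1)\ge L$ because $L>s$. It remains to prove $\xi^2\ge s\Omega$, which is equivalent to
\[
1/s+h(s)\ge1/\xi+h(\xi).
\]
If $\xi\ge2$, add the inequalities $1/s\ge h(\xi)$ and $h(s)\ge1/2\ge1/\xi$. Suppose $\xi<2$. The function $h(u)/u$ is convex on $(0,\infty)$ by its series expansion, and its derivative at $2$ is $(7-e^2)/16<0$. It is therefore decreasing on $(0,2]$. As $s<\xi$, we conclude that
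\[
h(\xi)-h(s)\le h(\xi)(1-s/\xi)\le1/s-1/\xi ,
\]
which completes the proof. \qed

\subsection{Construction of the exogenous variables}
\label{app:real}
Fix $\theta_0$ and $\theta_1$. We first define $D$ and $J$ for an arbitrary stationary covariate process with values in a compact cube $\mathcal W$. Given a covariate path, start $X$ at a fixed point at time $-n$, run it with parameter $\theta_1$, and take the conditional means of $G_0(\theta_0)$ and $\nabla G_0(\theta_0)$. These are continuous functions of finitely many covariate values. Because of the common minorant of the Dirichlet kernels, they converge uniformly as $n\to\infty$, and the limit does not depend on the starting point. Thus $D$ and $J$ are expectations of continuous functions of $(W_0,W_{-1},\dots)$, and they are weakly continuous in the law of the covariate process.

Let $D(v,v')$ and $J(v,v')$ be their values when the covariate alternates between $v$ and $v'$, with a uniformly random phase.

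\begin{lemma}
\label{lem:real}
Let $O$ be $\R^l$ or $(-1,1)^l$. For $\zeta\in\Theta$ and a positive semidefinite operator $P$ on $\Theta$, consider the condition
\begin{equation}
\label{eq:cert}
\langle\zeta,D(v,v')\rangle+\tr\{PJ(v,v')\}\ge0\qquad\text{for all }v,v'\in O .
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:cert} with $P=0$ forces $\zeta=0$, then some admissible chain with values in $O$ has $D=0$.
\item[(b)] If \eqref{eq:cert} forces both $\zeta=0$ and $P=0$, then the chain can be chosen so that $J$ is also negative definite.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases, separation shows that $0$ is an interior point of the convex hull of the vectors $D(v,v')$. Take a simplex around $0$ inside this hull and write each vertex as a finite mixture. This gives pairs $(v_i,v_i')$, $1\le i\le n$, a closed ball $\mathbb B$ centered at $0$, and an affine map $\pi$ from $\mathbb B$ to probability vectors, such that
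\begin{equation}
\label{eq:mix}
\sum_i\pi_i(y)D(v_i,v_i')=y,\qquad y\in\mathbb B .
\end{equation}

In case (b), the convex hull of the points $(D(v,v'),J(v,v'))$ meets the cone $\{0\}\times\{J:J\prec0\}$. Otherwise a separating functional would be a nonzero solution of \eqref{eq:cert}. So some finite mixture $\pi^0$ has zero drift and a negative definite Hessian. Add its pairs to the list, and replace $\pi(y)$ by $(1-t)\pi^0+t\pi(y/t)$ and $\mathbb B$ by $t\mathbb B$. For small $t>0$, \eqref{eq:mix} still holds and $\sum_i\pi_i(y)J(v_i,v_i')$ is negative definite throughout $\mathbb B$.

By continuity, we may move the $2n$ points slightly so that they are distinct, \eqref{eq:mix} holds up to half the radius of $\mathbb B$, and definiteness is preserved. Choose a compact cube $\mathcal W\subset O$ that contains them in its interior. Choose also a continuous map $\Gamma$ from $\mathcal W$ into their convex hull that equals $v_i'$ near $v_i$ and $v_i$ near $v_i'$.

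Let the $E_t$ be independent, with a common continuous density supported in the unit ball. For a probability vector $\pi$ and small $\varepsilon>0$, generate $W_t$ as follows.
\begin{itemize}
\item With probability $1-\varepsilon-\varepsilon^2$, set $W_t=\Gamma(W_{t-1})+\varepsilon E_t$.
\item With probability $\varepsilon$, restart: draw $i$ from $\pi$, choose $v_i$ or $v_i'$ by a fair coin, and add $\varepsilon E_t$.
\item With probability $\varepsilon^2$, restart from the uniform law on $\mathcal W$.
\end{itemize}
The stationary version of this chain is admissible, and its law is weakly continuous in $\pi$. Let $D_\varepsilon(\pi)$ and $J_\varepsilon(\pi)$ be its drift and Hessian.

Consider a window of fixed length. With probability $1-O(\varepsilon)$, it contains no restart and the last earlier restart is not a uniform one. On this event the path in the window is within $\varepsilon$ of an alternating path whose pair has law $\pi$ and whose phase is uniform. Hence, as $\varepsilon\to0$,
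\[
(D_\varepsilon(\pi),J_\varepsilon(\pi))\to\sum_i\pi_i\,(D(v_i,v_i'),J(v_i,v_i'))\qquad\text{uniformly in }\pi .
\]
For small $\varepsilon$, the continuous map $y\mapsto y-D_\varepsilon(\pi(y))$ sends $\mathbb B$ into itself. By Brouwer's theorem it has a fixed point, at which $D_\varepsilon=0$. In case (b), $J_\varepsilon$ is negative definite there.
\end{proof}

\subsection{Proof of Theorem \ref{thm:A}(b)}
\label{app:Ab}
Suppose that a nonzero pair $(\zeta,P)$ satisfies \eqref{eq:cert} with $O=\R^l$. By Lemma \ref{lem:real}(b), it suffices to reach a contradiction. We show that $P=0$, then that $\zeta$ is a positive multiple of $\theta_1-\theta_0$, and finally that this direction violates \eqref{eq:cert}. Write $P$ as a finite sum $\sum_\iota\zeta_\iota\zeta_\iota^T$.

\emph{Coordinates.} Let $\omega$ be the orthogonal projection of $w$ on the kernel of the map in \eqref{eq:rank}. By that condition, $(1,\A,\eta,\delta,\omega)$ is a system of linear coordinates for $z$. For $\zeta=(\lambda,C)$ we can therefore write
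\[
Cz=n(\A)+M\delta+V(\eta,\omega),
\]
where $n$ is affine, $M$ and $V$ are linear, and all three take values in $\HH$. We use the same notation, with a subscript, for each $\zeta_\iota$.

\emph{Expansions near a vertex.} Put $g_i=\lambda+(e_i-p)\cdot Cz$, the derivative of $\log a_i$ in the direction $\zeta$. The first two derivatives of the conditional expected log-likelihood in this direction are
\[
\mathcal L'=\sum_ia_id_ig_i,\qquad
\mathcal L''=\sum_i\{a_id_i-a_i^2\psi'(a_i)\}g_i^2+\tau^2\psi'(\tau)\lambda^2-T\sum_ip_i(g_i-\lambda)^2 .
\]
Their expectations are $\langle\zeta,D\rangle$ and $\langle\zeta,J\zeta\rangle$. Let $p\to e_j$ with $\delta$ bounded. For $i\ne j$ put
\[
x_i=s+\delta_i-\delta_j,\qquad \ell_i=\lambda+(e_i-e_j)\cdot Cz .
\]
As $a\to0$ we have $\psi(a)=-1/a+O(1)$ and $a^2\psi'(a)\to1$. Hence $a_id_i=1-e^{-x_i}+o(1)$ for $i\ne j$, while $d_j\to0$. It follows that
\begin{equation}
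\label{eq:corner}
\mathcal L'=\sum_{i\ne j}(1-e^{-x_i})\ell_i+o(1+|Cz|),\qquad
\mathcal L''=-\sum_{i\ne j}e^{-x_i}\ell_i^2+o(1+|Cz|^2),
\end{equation}
uniformly for bounded $\delta$. The map $\delta\mapsto x=(x_i)_{i\ne j}$ is an affine bijection from $\HH$ onto $\R^{K-1}$.

\emph{Aiming.} We say that a covariate value is \emph{aimed from $e_{j'}$} at a triple $(\eta,\delta,\omega)$ if it produces this triple when $X_{t-1}=e_{j'}$. Every triple can be aimed at, by \eqref{eq:rank}. For other values of $X_{t-1}$, the pair $(\eta,\delta)$ misses its target by a fixed linear function of $\A(X_{t-1})-\A(e_{j'})$. This error is bounded. In each use below, the true conditional mean of $X_{t-1}$ tends uniformly to $e_{j'}$, so $X_{t-1}\to e_{j'}$ in probability. The error then disappears from the limits by bounded convergence.

\emph{Step 1: $V=0$ and $V_\iota=0$.} Let $\eta^0\in\HH$ have its unique largest coordinate at $j$. Take a constant covariate aimed from $e_j$ at $(R\eta^0,\delta,R\omega^0)$, and let $R\to\infty$. Dividing \eqref{eq:cert} by $R^2$ and using \eqref{eq:corner} gives
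\[
-\sum_\iota\sum_{i\ne j}e^{-x_i}\{(e_i-e_j)\cdot V_\iota(\eta^0,\omega^0)\}^2\ge0 .
\]
Thus each $V_\iota$ vanishes on an open set, and so identically. The trace term in \eqref{eq:cert} is now bounded in $R$, and dividing by $R$ gives
\[
\sum_{i\ne j}(1-e^{-x_i})(e_i-e_j)\cdot V(\eta^0,\omega^0)\ge0 .
\]
The vectors $(1-e^{-x_i})_{i\ne j}$ fill a neighborhood of the origin, so $V=0$.

\emph{Step 2: $P=0$.} Fix $j$ and $j'$, possibly equal. Let $v$ be aimed from $e_{j'}$, with $p\to e_j$ and a given $x$. Let $v'$ be aimed from $e_j$, with $p\to e_{j'}$ and the corresponding vector $x$ equal to zero. By \eqref{eq:corner}, the limiting contribution of $v'$ to \eqref{eq:cert} is nonpositive. That of $v$ is therefore nonnegative:
\begin{equation}
\label{eq:star}
\sum_{i\ne j}\Big\{(1-e^{-x_i})\ell_i(x)-e^{-x_i}\sum_\iota\ell_{\iota i}(x)^2\Big\}\ge0\qquad\text{for all }x\in\R^{K-1}.
\end{equation}
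Here $\ell_i(x)=\lambda+(e_i-e_j)\cdot\{n(\A(e_{j'}))+M\delta\}$ is affine in $x$, and $\ell_{\iota i}$ is defined in the same way from $\zeta_\iota$.

Taking $x=0$ gives $\ell_{\iota i}(0)=0$. Next take $x=tx^0$, where $x_i^0$ is negative and is the unique smallest coordinate of $x^0$. Multiply \eqref{eq:star} by $t^{-2}e^{tx_i^0}$ and let $t\to\infty$. This gives $\ell_{\iota i}(x^0)=0$ on an open set, so $\ell_{\iota i}\equiv0$. Hence
\[
\lambda_\iota+(e_i-e_j)\cdot\{n_\iota(\A(e_{j'}))+M_\iota\delta\}=0
\]
for all $i\ne j$, all $j'$ and all $\delta\in\HH$. Exchanging $i$ and $j$ shows that $\lambda_\iota=0$. Then $M_\iota=0$, and $n_\iota=0$ by the affine independence of the points $\A(e_{j'})$. Thus $P=0$.

\emph{Step 3: $\zeta=b(\theta_1-\theta_0)$ with $b>0$.} Let only $x_i$ be nonzero in \eqref{eq:star}, and let it tend to zero from both sides. This gives $\ell_i(0)=0$. Extend $M$ to a $K\times K$ matrix by $M\one=0$. Modulo $\one$ we have $\delta=se_j+\sum_{k\ne j}x_ke_k$, and so
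\[
\ell_i(x)=\sum_{k\ne j}(M_{ik}-M_{jk})x_k .
\]
For distinct $i,j,k$, take $x_i=-t$, $x_k=t^2$ and all other coordinates zero. Then \eqref{eq:star} reads
\[
(1-e^t)\{(M_{ik}-M_{jk})t^2+O(t)\}+O(t^2)\ge0\qquad(t\to\infty),
\]
whence $M_{ik}\le M_{jk}$. Exchanging $i$ and $j$ gives equality. Thus $Me_k=b_ke_k$ modulo $\one$ for some numbers $b_k$, a statement that is trivial when $K=2$. Since $M\one=0$, the $b_k$ have a common value $b$, and $M\delta=b\delta$ on $\HH$.

The equation $\ell_i(0)=0$ now says that $\lambda-bs+(e_i-e_j)\cdot n(\A(e_{j'}))=0$. As in Step 2, we obtain $\lambda=bs$ and $n=0$. Hence $\zeta=b(\theta_1-\theta_0)$. Inequality \eqref{eq:star} becomes $b\sum_i(1-e^{-x_i})x_i\ge0$, and $\zeta\ne0$, so $b>0$.

\emph{Step 4: the contradiction.} By Steps 2 and 3, $\E Q\ge0$ for every constant covariate. Take the one aimed from $e_1$ at $\omega=0$ and
\[
\eta_i-\eta_K=-R\quad(i<K),\qquad\delta_1-\delta_K=2R,\qquad\delta_i-\delta_K=1-s\quad(1<i<K).
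\]
Let $u_i$ and $u_i'$ be the bounded aiming errors in $\eta_i-\eta_K$ and $\delta_i-\delta_K$. As $R\to\infty$, uniformly in these errors, we have $p\to e_K$, $p'\to e_1$ and $p\cdot\delta-\delta_K=O(Re^{-R})$. In the notation of \eqref{eq:ids},
\[
\kappa=R+u_1+u_1'+o(1),\qquad y_1=O(R),\qquad y_K=s+o(1),\qquad y_i=1+u_i'+o(1)\quad(1<i<K).
\]
Also $a_1d_1\to1$. For $i\ge2$ we have $a_i'\to0$, and so $a_id_i=-e^{\kappa-y_i}+O(1)$. By \eqref{eq:Q},
\[
e^{-R}Q=-e^{u_1+u_1'}\Big\{se^{-s}+\sum_{1<i<K}(1+u_i')e^{-1-u_i'}\Big\}+o(1).
\]
The errors tend to zero in probability because $p'\to e_1$. Therefore
\[
e^{-R}\,\E Q\to-\Big\{se^{-s}+\frac{K-2}{e}\Big\}.
\]
The limit is negative for $s>-r_K$, which is the required contradiction. \qed

\subsection{Proof of Theorem \ref{thm:B}(b)}
\label{app:Bb}
The hypothesis implies $s>0$. Take $O=(-1,1)^2$. Before the change, let the precision be $\tau$ and
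\[
\logit\mu_t=\varphi_0+\varphi_1\A(X_{t-1})+(2\log\tau)W_{t,1}.
\]
The change multiplies the precision by $e^s$ and adds $\xi=\Delta W_{t,2}$ to the right-hand side. Thus $|\xi|\le\Delta$.

Suppose that the hypothesis of Lemma \ref{lem:real}(a) fails along a sequence $\tau\to\infty$. For each such $\tau$ there is a nonzero linear functional that is nonnegative on all the $D(v,v')$. Applied to \eqref{eq:drift}, it has the form
\begin{equation}
\label{eq:form}
\lambda T+\{n(\A(X_{t-1}))+2gW_{t,1}+b\xi\}U_1
\end{equation}
with $n$ affine. Put $n_j=n(\A(j))$ for the endpoints $j=0,1$. Normalize $(\lambda,n_0,n_1,g,b)$ to unit length and pass to a convergent subsequence. From now on these letters denote the limit.

Fix $a>0$, $|\xi|<\Delta$ and $j\in\{0,1\}$. As in Section \ref{app:Ab}, aim $v$ from the endpoint $j$ at $\logit p_1=\log(a/\tau)$ and at this $\xi$. The first coordinate of $v$ tends to $-1/2$, so $v\in O$ for large $\tau$. The resulting observation tends to $0$ in probability. At the target, $a_1\to a$ and $a_1'\to ae^{s+\xi}$. Since $\psi(\tau')-\psi(\tau)\to s$ and $x\psi'(x)\to1$ as $x\to\infty$,
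\[
a_1d_1\to u(a,\xi):=a\{\psi(ae^{s+\xi})-\psi(a)-s\},\qquad a_2d_2\to-a(e^\xi-1),
\]
locally uniformly in $(a,\xi)$. If the preceding observation tends to $j$ in probability, the expectation of \eqref{eq:form} therefore tends to
\[
F_j(a,\xi)=\lambda\{u(a,\xi)-a(e^\xi-1)\}+(n_j-g+b\xi)u(a,\xi).
\]
Exchanging the two parts gives the corresponding limit at the other endpoint, where $\logit p_1=\log(\tau/a)$:
\[
\bar F_j(a,\xi)=\lambda\{u(a,-\xi)-a(e^{-\xi}-1)\}-(n_j+g+b\xi)u(a,-\xi).
\]

Alternate $v$ with a value that sends the observation to $j$, using $a=1$ and $\xi=0$ for the latter. Its limiting contribution is a finite constant. Hence $F_j$ is bounded below in $(a,\xi)$, and likewise $\bar F_j$. Divide by $a$ and let $a\to\infty$, so that $u(a,\xi)/a\to\xi$. For $|\xi|<\Delta$ and $j=0,1$ we get
\[
(n_j-g)\xi+\xi^2\{b-\lambda h(\xi)\}\ge0,\qquad(n_j+g)\xi+\xi^2\{b-\lambda h(-\xi)\}\ge0 .
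\]
Small $\xi$ of both signs give $n_0=n_1=g=0$. Letting $\xi\uparrow\Delta$ then gives $b\ge\lambda h(\Delta)$.

A constant covariate shows that $F_0(a,\xi)\ge0$. Letting $a\to0$ yields
\[
(1-e^{-s-\xi})(\lambda+b\xi)\ge0,\qquad|\xi|<\Delta .
\]
At $\xi=0$ we find $\lambda\ge0$, and hence $b\ge0$. Letting $\xi\downarrow-\min(s,\Delta)$ gives
\[
\lambda\ge b\min(s,\Delta)\ge\lambda\min(s,\Delta)h(\Delta).
\]
As $\min(s,\Delta)h(\Delta)>1$, it follows that $\lambda=b=0$. This contradicts the normalization. Lemma \ref{lem:real}(a) therefore applies for all large $\tau$. \qed

\subsection{Proofs of Theorem \ref{thm:power} and Proposition \ref{prop:fix}}
\label{app:power}
Near $\theta_0$, the score and its first two derivatives are bounded by a constant times $1+\sum_i|\log X_{t,i}|$. In both regimes, each conditional moment of this variable given $\mathcal C_t$ is uniformly bounded. Taylor's formula, the ergodic theorem and Assumption \ref{ass:est} give, uniformly in $0\le u\le N$,
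\begin{equation}
\label{eq:taylor}
\frac{S_{m,\lfloor mu\rfloor}}{\sqrt m}=\frac1{\sqrt m}\sum_{t=m+1}^{m+\lfloor mu\rfloor}G_t(\theta_0)+\{(u-\nu)^+J-(u\wedge\nu)I\}\sqrt m(\hat\theta-\theta_0)+o_P(1).
\end{equation}
Hence $S_{m,\lfloor Nm\rfloor}/m\to(N-\nu)D$ in probability. If $D\ne0$, then $\mathcal M_m\to\infty$ in probability.

Let $D=0$. Before the change, $G_t(\theta_0)$ is a martingale difference sequence. For the later observations, put
\[
g(y)=\sum_{t\ge1}\E_{\theta_1}[G_t(\theta_0)\mid Y_0=y].
\]
The series converges to a bounded function, by uniform ergodicity and $D=0$. After the change, $G_t(\theta_0)+g(Y_t)-g(Y_{t-1})$ is a martingale difference sequence, and the added terms telescope. Both sequences have bounded fourth moments, and their averaged conditional covariances converge by ergodicity. The martingale functional central limit theorem \cite[Chapter 4]{HH} shows that the process in \eqref{eq:taylor} converges weakly to
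\[
\mathcal V(u)=\mathcal W_0(u\wedge\nu)+\mathcal W_1((u-\nu)^+)+\{(u-\nu)^+J-(u\wedge\nu)I\}I^{-1}\mathcal N .
\]
Here $\mathcal W_0$ and $\mathcal W_1$ are centered Wiener processes, $\mathcal N$ is centered normal with covariance $I$, and the three are independent.

It remains to control the weight near zero. For $\varepsilon<\nu$, the H\'ajek--R\'enyi inequality for martingales gives
\[
P\Big(\max_{k\le\varepsilon m}m^{\gamma-1/2}k^{-\gamma}\Big\|\sum_{t=m+1}^{m+k}G_t(\theta_0)\Big\|>x\Big)\le\mathrm{const}\cdot x^{-2}\varepsilon^{1-2\gamma}.
\]
Replacing $\theta_0$ by $\hat\theta$ changes these sums by $O_P(km^{-1/2})$, uniformly in $k\le\nu m$. Consequently,
\[
\mathcal M_m\overset{\mathcal D}{\to}\mathcal M=\sup_{0<u\le N}\rho^2(u)\langle\mathcal V(u),A\mathcal V(u)\rangle .
\]
Since $\gamma<1/2$, the process $\rho\mathcal V$ is a centered Gaussian element of the separable Banach space $C([0,N],\Theta)$. Its law gives positive mass to every ball around zero. Thus $\liminf_mP(\mathcal M_m<c)\ge P(\mathcal M<c)>0$, which proves Theorem \ref{thm:power}.

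For Proposition \ref{prop:fix}, suppose first that there is no change. The matrices $\{X_t-\sigma(BZ_t)\}Z_t^T$ are bounded and Lipschitz in $B$, and they are martingale differences at $B=B_0$. The same maximal inequality gives
\[
\max_{k\le Nm}m^{-1}\rho^2(k/m)\|\widetilde S_{m,k}\|^2=O_P(1),
\]
so $\widetilde{\mathcal M}_m-\mathcal M_m=O_P(m^{-1/2})$.

If $B_1=B_0$ and $s\ne0$, then every $d_i$ has the sign of $s$, by \eqref{eq:facts}. Hence $\E T\ne0$ and $\widetilde{\mathcal M}_m\ge\mathcal M_m\to\infty$ in probability. If $B_1\ne B_0$, then $\widetilde S_{m,\lfloor Nm\rfloor}/m\to(N-\nu)\widetilde D$ in probability, where $\widetilde D=\E_{\theta_1}[(p'-p)Z_t^T]$. This matrix is nonzero because
\[
\langle B_1-B_0,\widetilde D\rangle=\E_{\theta_1}\sum_i(p_i'-p_i)\log(p_i'/p_i)>0 .
\]
The weighted added term is then of order $m^{1/2}$ at $k=\lfloor Nm\rfloor$, so $\widetilde{\mathcal M}_m\to\infty$ in probability. \qed

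\end{document}
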